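# Integrality Gaps for the Multi-Stage Stochastic Unit Commitment Problem on Arbitrary Scenario Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong formulations and Lagrangian methods for multi-stage stochastic unit commitment (MSUC) both aim at the relaxation that convexifies each generator. The known general bounds on its additive gap grow with the scenario tree, or like $\sqrt I$ in the number $I$ of generators. In this paper, we show that the gap is governed by the number $d$ of cost parameters in which generators of one technology differ. A technology fixes the bus, the minimum up/down times and the operating limits per megawatt. Capacities may differ, and fuel costs are convex (piecewise linear if ramping is limited). For a fixed horizon, a fixed number of technologies and bounded data, we obtain (i) a Shapley–Folkman theorem that holds on every scenario tree and leaves a bounded number of fractional generators in each scenario, (ii) gap bounds $O(1)$, $O(\log I)$ and $O(I^{1/3})$ for $d=1,2,3$, under a Lipschitz imbalance penalty or, without ramp limits, under hard constraints with a margin, and (iii) a proof that for long enough horizons the exponents $1/3$ for $d=3$ and $1/2$ for $d\ge4$ cannot be lowered in the penalized model, by this relaxation or, unless P = NP, by any polynomial-time bound. In particular, for capacity-based reliability unit commitment with a reserve margin and heterogeneous start-up and no-load costs, the turn on/off inequalities alone leave a gap of $O(\log I)$ on every tree.

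**Key words:** unit commitment; multi-stage stochastic integer programming; integrality gap; Shapley–Folkman lemma; hardness of approximation

## 1 Introduction

System operators commit generators before they know the net load, and they revise the commitments as forecasts improve. MSUC models this process on a scenario tree. The generators interact only through load and network constraints, so most solution methods convexify them one at a time.

Jiang, Guan and Watson [13] follow this route with cutting planes, motivated by reliability unit commitment (RUC). Extending [17], they prove that the turn on/off inequalities describe the minimum up/down time polytope on a scenario tree. They also derive ramping and cover inequalities. In their experiments, the turn on/off inequalities remove most of the root node gap. Further single-generator formulations are developed in [11] and [16]. These results leave open how much gap remains for the whole fleet once every generator has been convexified, and whether other cuts can remove it.

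For the deterministic problem, the Shapley–Folkman lemma bounds the gap in terms of the number of coupling constraints, independently of the number $I$ of generators [2, 3]. A scenario tree has coupling constraints at every node. Accordingly, the bound of Takriti and Birge [19] depends on the number of branching points, which can be exponential in the horizon. Dentcheva and Römisch [8] compare the gaps of different decomposition schemes.

If imbalances are penalized, rounding the generators independently gives a bound of order $\sqrt I$ on every tree. This rate is familiar from weakly coupled dynamic programs [5, 21]. Better results are known in special situations, such as identical generators in the deterministic problem [14], nondegenerate restless bandits [20], and two-stage packing programs with random data [7]. To our knowledge, no bound below $\sqrt I$ has been available for generators with heterogeneous costs on arbitrary multi-stage trees.

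In this paper, we replace the number of coupling constraints by the number $d$ of cost parameters. Under the assumptions of Section 2, with the horizon, the number of technologies and the bounds on the data fixed, our contributions are the following:

(i) We show that every relaxed solution can be made integral along each scenario, apart from a bounded number of generators. All bus outputs are preserved, and the cost increases by $O(\sum_{r\le I}r^{-2/d})$.

(ii) We deduce gap bounds $O(1)$, $O(\log I)$ and $O(I^{1/3})$ for $d=1,2,3$, uniformly over all trees. They hold under a Lipschitz penalty, and also under hard constraints with a margin when ramping is not limited. The case $d=2$ covers capacity-based RUC. The case $d=3$ covers heterogeneous start-up, no-load and constant marginal costs.

(iii) We construct penalized instances with $O(1/\varepsilon)$ periods whose gap is at least $I^{1/3-\varepsilon}$ for $d=3$ and $I^{1/2-\varepsilon}$ for $d=4$. Computing a lower bound with a smaller error is NP-hard. Unless P = NP, no polynomial-time cutting plane scheme therefore improves these exponents.

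Our rounding step is a pairwise exchange in the spirit of pipage rounding [1]. The rule that selects the pair uses Minty's change of variables [15], which also underlies the exponent $2/d$ in the approximation of convex bodies [4, 9]. Our hardness proof starts from set splitting, as does the hardness result for discrepancy in [6].

Section 2 gives the model. Section 3 proves the rounding theorem, Section 4 derives the gap bounds, and Section 5 presents the lower bounds. Section 6 concludes, and the longer proofs are in the appendices.

## 2 Notation and Formulation

We consider a finite scenario tree with node set $\mathcal V$ and $T$ periods. Node $n$ has period $t(n)$, parent $n^-$ and probability $p_n>0$, so that $\sum_n p_n=T$. We let $\mathcal V(n)$ consist of $n$ and its descendants.

Generator $i\in\{1,\dots,I\}$ has capacity $q_i\in(0,\kappa]$, and we let $Q=\sum_iq_i$. Each generator belongs to one of $K$ *technologies*. A technology specifies one of $B$ buses, minimum up and down times $\bar L$ and $\underline L$, and operating limits per unit of capacity.

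A *schedule* $\omega$ assigns to each node a vector $\omega_n=(y_n,u_n,v_n,x_n)$. Its components are the on/off status, the start-up and shut-down indicators, and the output as a fraction of capacity. They satisfy

$$
\begin{aligned}
&y_n\in\{0,1\},\quad u_n=(y_n-y_{n^-})^+,\quad v_n=(y_{n^-}-y_n)^+,&&\text{(1a)}\\
&u_n\le y_m,\quad \forall m\in\mathcal V(n):\ t(m)<t(n)+\bar L,&&\text{(1b)}\\
&v_n\le 1-y_m,\quad \forall m\in\mathcal V(n):\ t(m)<t(n)+\underline L,&&\text{(1c)}\\
&\underline x\,y_n\le x_n\le y_n,&&\text{(1d)}\\
&x_n-x_{n^-}\le V^+y_{n^-}+\bar V^+u_n,\quad x_{n^-}-x_n\le V^-y_n+\bar V^-v_n.&&\text{(1e)}
\end{aligned}
$$

The ramp limits (1e) may be absent, and they are never imposed at the root. Either every generator has its own prescribed initial status and remaining minimum time, or all initial statuses are free, as in [13].

**Assumption 1** *The cost of generator $i$ at node $n$ is $q_if_i(\omega_n)$, where*

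$$f_i=\phi_0+\theta_i\cdot\phi,\qquad \theta_i\in[0,1]^d. \tag{2}$$

*The continuous functions $\phi_0$ and $\phi=(\phi_1,\dots,\phi_d)$ depend only on the technology, and $\phi$ takes values in $[0,c]^d$. Each $f_i$ is convex in $x_n$. If the technology has ramp limits, then $\phi_0,\dots,\phi_d$ are piecewise linear in $x_n$ with at most $\beta$ breakpoints in total.*

For example, heterogeneous start-up, no-load and marginal costs correspond to $d=3$ and $\phi=c\,(u_n,y_n,x_n)$.

An *integer solution* selects one schedule $\omega^i$ for each generator. We let $X_n\in\mathbb R^B$ collect the sums of $q_ix_n^i$ at each bus. The problem is

$$\text{(MSUC)}\qquad z=\min\ \sum_{n\in\mathcal V}p_n\Big(\sum_{i=1}^Iq_if_i(\omega^i_n)+g_n(X_n)\Big), \tag{3}$$

where each $g_n$ is closed and convex. If $g_n$ is the indicator function of the load balance and transmission constraints, then (3) is the model of [13]. A finite $g_n$ prices load shedding, curtailment and overloads. We call the first part of the objective the *generation cost*.

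A *relaxed solution* gives each generator a finitely supported measure $\mu_i$ of total mass $q_i$ on its schedules. Costs and outputs are obtained by integration against $\mu_i$, and $g_n$ is evaluated at the resulting bus outputs. We denote the optimal value by $z_H$. This is the bound obtained by convexifying every generator, and so it is the best that single-generator cuts can achieve. The *gap* is $z-z_H$.

Finally, we let

$$\Phi_d(I)=\sum_{r=2}^Ir^{-2/d}.$$

Then $\Phi_1(I)\le1$, $\Phi_2(I)\le\ln I$, and $\Phi_d(I)\le\frac d{d-2}I^{1-2/d}$ for $d\ge3$.

## 3 Rounding the Convex Hull Relaxation

In this section, we remove fractional decisions by letting generators trade their plans for the future. Section 3.1 analyzes one trade, and Section 3.2 applies it throughout the tree.

### 3.1 Exchanging Plans between Two Generators

The *state* of a schedule at node $n$ consists of $y_n$, the remaining time for which this status must be kept (capped at $T$), and, under ramp limits, $x_n$. The initial condition serves as the state before the root.

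The constraints (1) link $\mathcal V(n)$ to the rest of the tree only through the state at $n^-$. Hence two schedules of one technology with the same state at $n^-$ remain feasible if their parts on $\mathcal V(n)$ are swapped.

The *move* of a schedule at $n$ is the pair of its states at $n^-$ and $n$. A *fork* is an unordered pair of distinct moves that leave the same state.

**Lemma 1** *Without changing the cost, mean commitments or mean outputs of any generator, we may restrict a relaxed solution to output levels for which each technology has at most $M$ forks at each node. Without ramp limits, $M=2$. In general, we may take $M=(T+1)(\lambda+1)^3$, where $\lambda=(\beta+4)(4T+1)^2$.*

**Proof:** The proof is given in Appendix A.1. ∎

The next lemma is the main step. If many generators are undecided at the same fork, then two of them can trade at a cost that is quadratic in a small distance.

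**Lemma 2** *Suppose that $r\ge2$ generators of one technology put positive mass on both moves of a fork $\{e,e'\}$ at node $n$. The relaxed solution can be modified so that*

*(a) the total committed capacity and the total output of the technology are unchanged at every node;*

*(b) the marginal of each $\mu_i$ on the nodes outside $\mathcal V(n)$ is unchanged;*

*(c) no generator acquires a new move at $n$, and one of the $r$ generators loses $e$ or $e'$;*

*(d) the generation cost increases by at most $4dc\kappa T\,p_n\,r^{-2/d}$.*

**Proof:** For each of the $r$ generators, we let $a_i^e\in[0,cT]^d$ be the $\mu_i$-average of

$$\sum_{m\in\mathcal V(n)}\frac{p_m}{p_n}\,\phi(\omega_m)$$

over the schedules that make move $e$ at $n$. We define $a_i^{e'}$ in the same way.

**(Exchange)** Take two of these generators, $i$ and $j$. Let $\Delta\le\kappa$ be the smaller of the mass of $i$ on $e'$ and the mass of $j$ on $e$. Remove a proportional share of mass $\Delta$ from each of these two parts. Pair the removed schedules by the product coupling, swap their parts on $\mathcal V(n)$, and return them to their generators.

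The new schedules are feasible because $e$ and $e'$ leave the same state. Properties (a)–(c) hold by construction. The terms in $\phi_0$ cancel, so the cost changes by $p_n\Delta\rho_1$, where

$$\rho_1=(\theta_i-\theta_j)\cdot(a_j^e-a_i^{e'}).$$

Interchanging $e$ and $e'$ gives a second exchange with properties (a)–(c). Its rate is

$$\rho_2=(\theta_i-\theta_j)\cdot(a_j^{e'}-a_i^{e}).$$

**(Choice of the pair)** We let $s_i=(a_i^e+a_i^{e'})/(2cT)$ and $P_i=\theta_i-s_i\in[-1,1]^d$. Since $-w\cdot w'\le\|w-w'\|_2^2/4$ for all vectors $w,w'$, we have

$$\rho_1+\rho_2=-2cT\,(\theta_i-\theta_j)\cdot(s_i-s_j)\le\frac{cT}2\|P_i-P_j\|_2^2. \tag{4}$$

Let $k=\lceil r^{1/d}\rceil-1$. Then $k^d<r$ and $k\ge r^{1/d}/2$. If we divide $[-1,1]^d$ into $k^d$ equal cubes, one cube contains two of the points, say $P_i$ and $P_j$. For this pair, $\|P_i-P_j\|_2^2\le16d\,r^{-2/d}$.

By (4), $\min\{\rho_1,\rho_2\}\le4dcT\,r^{-2/d}$. The exchange with the smaller rate satisfies (d). ∎

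### 3.2 A Shapley–Folkman Theorem for Scenario Trees

**Theorem 1** *Let Assumption 1 hold, and let $\mu$ be a relaxed solution on any scenario tree. There are a relaxed solution $\mu'$ and sets of generators $E_n$, with $E_{n^-}\subseteq E_n$ and $|E_n|\le KM\,t(n)$, such that*

*(i) each technology has the same total committed capacity and total output under $\mu$ and $\mu'$ at every node;*

*(ii) if $i\notin E_n$, then all schedules in the support of $\mu_i'$ have the same states along the path from the root to $n$;*

*(iii) the generation cost of $\mu'$ exceeds that of $\mu$ by at most*

$$\Gamma=4dc\kappa KMT^2\,\Phi_d(I).$$

*Furthermore, there is an integer solution whose generation cost is at most that of $\mu'$, and in which every generator $i\notin E_n$ has the same commitment and output at $n$ as under $\mu'$.*

**Proof:** **(Relaxed solution)** We apply Lemma 1 and process the nodes in order of their periods. At node $n$, for each technology and each fork, we apply Lemma 2 until at most one generator uses both moves.

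By property (c), treating one fork does not undo the work on another. By property (b), treating a node does not affect the moves at the nodes treated before it. Property (a) gives (i).

We form $E_n$ by adding to $E_{n^-}$ the generators that still use both moves of some fork at $n$, starting from the empty set before the root. At most $KM$ generators are added. By induction, a generator outside $E_{n^-}$ has a single state at $n^-$, so any two of its moves at $n$ form a fork. If it is also outside $E_n$, it therefore has a single move. This proves (ii).

For a fixed fork, the number $r$ decreases with every exchange. The fork thus costs at most $4dc\kappa Tp_n\Phi_d(I)$. Summing over at most $KM$ forks per node and using $\sum_np_n=T$ gives (iii).

**(Integer solution)** For each $i$, draw a schedule from $\mu_i'/q_i$. At every node $n$ with $i\notin E_n$, replace $x_n$ by its mean.

Under ramp limits this changes nothing, by (ii). Without ramp limits it preserves feasibility, because $(y_n,u_n,v_n)$ is deterministic at these nodes. It does not increase the expected cost, because $f_i$ is convex in $x_n$. We keep an outcome whose cost is at most the expectation. ∎

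The procedure requires no further optimization. Because of (i), $\mu'$ satisfies every load and network constraint that $\mu$ satisfies. Unlike the exceptional set in the classical Shapley–Folkman lemma, $E_n$ depends on the scenario, and it does so nonanticipatively.

## 4 Bounding the Integrality Gap

In this section, we apply Theorem 1 to three versions of the coupling constraints. We use the following observation throughout. At any node, the bus outputs of the integer solution differ from those of $\mu$ by at most

$$R=\kappa KMT$$

in the $\ell_1$ norm. The same holds for the committed capacities and the committed minimum outputs.

### 4.1 Penalized Imbalances

**Proposition 1** *If Assumption 1 holds and every $g_n$ is $\Lambda$-Lipschitz in the $\ell_1$ norm, then on every scenario tree*

$$z-z_H\le\min\Big\{\kappa KMT^2\big(4dc\,\Phi_d(I)+\Lambda\big),\ \tfrac12\Lambda\kappa T\sqrt{BI}\Big\}.$$

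**Proof:** We apply Theorem 1 to an optimal relaxed solution. The generation cost increases by at most $\Gamma$, and the penalty by at most $\Lambda RT$. This is the first bound.

The second bound is the standard one. If the generators draw their schedules independently, the expected generation cost is unchanged. The output of a bus with $I_b$ generators has standard deviation at most $\kappa\sqrt{I_b}/2$, and $\sum_b\sqrt{I_b}\le\sqrt{BI}$. ∎

### 4.2 Hard Load and Network Constraints

Without ramp limits, the remaining imbalance can be removed by redispatch. We say that a relaxed solution has *margin* $\gamma$ if, at every node and every bus with a generator, the output is at least $\gamma Q$ above the committed minimum output and at least $\gamma Q$ below the committed capacity.

**Proposition 2** *Let Assumption 1 hold without ramp limits, and let each $g_n$ be the indicator function of a closed convex set. Suppose that each $f_i$ takes values in $[0,\bar c]$ and is $\bar c$-Lipschitz in the output. If some feasible relaxed solution has margin $\gamma$, where $\gamma Q\ge2\kappa KT$, then (MSUC) is feasible and*

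$$z-z_H\le2\kappa KT^2\big(4dc\,\Phi_d(I)+\bar c+\bar c/\gamma\big).$$

**Proof:** The proof is given in Appendix A.2. ∎

### 4.3 Reliability Unit Commitment

The purpose of RUC is to have enough capacity online. Its capacity-based form charges start-up costs $S_i\ge0$ and no-load costs $F_i\ge0$:

$$\min\Big\{\sum_{n}p_n\sum_i(S_iu_n^i+F_iy_n^i):\ \text{(1a)–(1c)},\ \ \sum_iq_iy_n^i\ge D_n,\ \forall n\in\mathcal V\Big\}. \tag{5}$$

Here the generators may differ in all their data, and $K$ is just the number of distinct pairs $(\bar L,\underline L)$.

**Proposition 3** *Suppose that $S_i,F_i\le cq_i$ for all $i$, that $D_n\le(1-\gamma)Q$ for all $n$ and some $\gamma>0$, and that the initial conditions allow every generator to be on throughout. Then, on every scenario tree, problem (5) satisfies*

$$z-z_H\le c\kappa KT^2\,(16\ln I+4/\gamma).$$

**Proof:** We take $x=y$, $\phi_0=0$, $\phi=c\,(u,y)$ and $\theta_i=(S_i,F_i)/(cq_i)$. Thus $d=M=2$ and $R=2\kappa KT$.

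Keeping all generators on costs at most $2cTQ$. If $R>\gamma Q$, this is less than $2cTR/\gamma$, and the claim follows.

Otherwise, we mix this solution, with weight $R/(\gamma Q)$, into an optimal relaxed solution. The mixture commits at least $D_n+R$ at every node and costs at most $z_H+2cTR/\gamma$. The integer solution of Theorem 1 is then feasible, and it adds at most $\Gamma\le16c\kappa KT^2\ln I$. ∎

For problem (5), $z_H$ is the value of an explicit linear program. Let $n_j$ be the $j$-fold ancestor of $n$. For free initial statuses and $T>\max\{\bar L,\underline L\}$, Theorem 1 of [13] describes the convex hull of one generator's commitments by nonnegativity, $y_n-y_{n^-}\le u_n$, and

$$\sum_{j=0}^{\bar L-1}u_{n_j}\le y_n\ \ (t(n)>\bar L),\qquad \sum_{j=0}^{\underline L-1}u_{n_j}\le1-y_{n_{\underline L}}\ \ (t(n)>\underline L).$$

Under the conditions of Proposition 3, these inequalities are therefore exact for the whole fleet up to a logarithmic additive error.

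## 5 Matching the Upper Bounds

In this section, we show that the exponents in Proposition 1 cannot be lowered.

**Theorem 2** *Let $d\ge3$, $e_d=\min\{1-2/d,\,1/2\}$ and $0<\varepsilon<1$. There is a horizon $T=O(1/\varepsilon)$ with the following properties. Consider instances with one bus, one technology, no ramp limits, piecewise linear fuel costs satisfying Assumption 1, $\kappa\le5$, $c\le1$ and $g_n(X)=51|D_n-X|$.*

*(i) For infinitely many $I$, some such instance with polynomially many nodes has $z-z_H\ge I^{e_d-\varepsilon}$.*

*(ii) It is NP-hard to distinguish $z=z_H$ from $z\ge z_H+I^{e_d-\varepsilon}$, even when $z_H$ is given.*

Additional parameters can be held constant, so it suffices to treat $d\in\{3,4\}$. The tree will test the digits of the cost parameters one at a time, from the finest to the coarsest. A generator can ignore the test of a fine digit at little cost, but it must do so before the later tests are known.

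### 5.1 Generators and Prices

We let $J=\lceil4/(d\varepsilon)\rceil$, $H=dJ$ and $T=2H+3$. Let $b\ge4$ be a power of two, and let $\mathcal D=\{0,\dots,b-1\}$. There is one generator for each array of digits $(\delta_{kj})\in\mathcal D^{d\times J}$, so $I=b^H$. Its parameters are

$$\theta_{ik}=\sum_{j=1}^J\delta_{kj}(2b)^{-j}\in[0,\tfrac12),\qquad k=1,\dots,d.$$

Every generator has capacity $d+1$, minimum output $1$, minimum up time $1$ and minimum down time $H+2$. It is initially on and free to shut down. Start-ups, shut-downs and the first unit of output cost nothing. The next $d$ units have marginal costs $c_{ik}=2k+\theta_{ik}$.

At price $\pi$, an online generator can earn at most

$$h_i(\pi)=\pi+\sum_{k=1}^d(\pi-c_{ik})^+.$$

It earns this amount with the output $o_i(\pi)=1+|\{k:c_{ik}<\pi\}|$.

We list the digits in the order $\delta_{1J},\dots,\delta_{dJ},\delta_{1,J-1},\dots,\delta_{d1}$. We write $\delta_t(i)$ for the $t$-th digit of generator $i$ in this list, and $(k(t),j(t))$ for its indices. Then $H-t\ge d(j(t)-1)$. We let

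$$\alpha_t=\frac1{24\,(2b^2)^{j(t)}}.$$

**Lemma 3** *For each $t$ and each $S\subseteq\mathcal D$, there are explicit probability distributions $\nu^A$ and $\nu^B$ on $[1,9]$, each with at most $4b^J+1$ atoms, such that*

$$\int h_i\,d\nu^A-\int h_i\,d\nu^B=\begin{cases}3\alpha_t,&\text{if }\delta_t(i)\in S,\\-3\alpha_t,&\text{otherwise.}\end{cases}$$

*At each atom $\pi$, the output $o_i(\pi)$ depends only on the first $j(t)$ digits of $\theta_{i,k(t)}$.*

**Proof:** The proof is given in Appendix B.1. ∎

### 5.2 Scenario Tree and Loads

Let $\mathcal S$ be a nonempty family of at most $b$ subsets of $\mathcal D$ that is closed under complements. We call it *splittable* if some $Z\subseteq\mathcal D$ satisfies $|Z\cap S|=|S|/2$ for all $S\in\mathcal S$.

We use independent random sets $S_1,\dots,S_H$. The set $S_1$ is uniform on $\mathcal S$. For $t\ge2$, we identify $\mathcal D$ with the field $\mathbb F_b$, draw a uniform polynomial $\psi$ of degree at most three, and let $S_t=\{\delta:\operatorname{Tr}\psi(\delta)=1\}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The membership indicators of this set are four-wise independent. For every $t$, the set $S_t$ has the same distribution as its complement, so it contains each digit with probability $1/2$.

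The tree has a *main node* of level $t$, in period $t+1$, for each outcome of $(S_1,\dots,S_t)$, $t=0,\dots,H$. All children of the root are main nodes.

We attach an auxiliary price $\pi_n$ to every node. From a main node of level $t\ge1$, the process continues in one of three ways, each with probability $1/3$. Here $\nu^A$ and $\nu^B$ are the distributions of Lemma 3 for $(t,S_t)$.

1. It enters an *A-path*, whose price in period $t+2$ is drawn from $\nu^A$.
2. It enters a *B-path*, whose price in period $t+H+3$ is drawn from $\nu^B$.
3. It draws $S_{t+1}$ and moves to the next main node. If $t=H$, it enters an idle path instead.

There is a separate path for each atom, and every path runs to period $T$ without branching. All other prices on the paths equal $-50$. The price at a main node is $-\alpha_1/2$ at level $0$, $-\alpha_{t+1}/6$ at levels $1\le t<H$, and $0$ at level $H$.

Each generator has two *reference schedules*. The first shuts down at the root. The second is on at the root, and it is on at a main node of level $t$ exactly when $\delta_s(i)\in S_s$ for all $s\le t$. It produces one unit at these nodes.

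On the paths, a reference schedule is off with two exceptions. If it was on at the last main node, it produces $o_i(\pi)$ at the drawn price of an A-path. If it was off there, it does so at the drawn price of a B-path.

The *reference solution* mixes the two schedules of each generator equally. We define the load $D_n$ as its total output at $n$.

### 5.3 Gap and Hardness

Given an integer solution and a main node $n$ of level $t\ge1$, we let

$$N_t=\sum_i\big|y_n^i-y_{n^-}^i\mathbf 1\{\delta_t(i)\in S_t\}\big|.$$

This is the number of generators that ignore the test at $n$. At level $H$, we also let $W=\sum_iy_n^i-D_n$. Both quantities are functions of $S_1,\dots,S_H$, and $\mathbb E$ denotes expectation over these sets.

**Lemma 4** *The reference solution has value $z_H$. So does every integer solution that consists of reference schedules and meets all loads. Every integer solution has value at least*

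$$z_H+3^{-H}\Big(\mathbb E|W|+\sum_{t=1}^H\alpha_t\,\mathbb EN_t\Big). \tag{6}$$

**Lemma 5** *If $\mathcal S$ is splittable, then $z=z_H$.*

**Lemma 6** *If $\mathcal S$ is not splittable, then*

$$z-z_H\ge\frac{I^{1-2/d}\,b^{-7/2}}{48\cdot2^J\cdot150^H}.$$

These lemmas are proved in Appendices B.2–B.4.

**Proof of Theorem 2:** For fixed $\varepsilon$, the instance has rational data and can be written down in time polynomial in $b$. The same holds for $z_H$, which is the cost of the reference solution. For large $b$, the bound in Lemma 6 is at least $I^{1-2/d}b^{-4}\ge I^{e_d-\varepsilon}$, because $b=I^{1/H}$ and $H\ge4/\varepsilon$.

**(Gap)** The family consisting of $\{0\}$ and its complement is not splittable. Lemma 6 gives (i).

**(Hardness)** Given a family of four-element subsets of a finite set, it is NP-complete to decide whether some set $Z$ meets each of them in exactly two elements [10, 18]. We add dummy elements until the ground set has size $b$. Here $b$ is a sufficiently large power of two, at least twice the original number of elements and at least twice the number of sets. We then add the complements of the sets to obtain $\mathcal S$.

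Any solution $Z$ can be enlarged with dummy elements to size $b/2$, and it then splits the complements as well. Hence $\mathcal S$ is splittable exactly when the given instance has a solution. Lemmas 5 and 6 give (ii). ∎

A lower bound whose error is always less than $I^{e_d-\varepsilon}$ would exceed $z_H$ exactly on the unsplittable instances. Unless P = NP, no polynomial-time algorithm computes such a bound, whichever cuts it uses.

## 6 Conclusions

In this paper, we bounded the gap of the convex hull relaxation of MSUC in terms of the fleet and independently of the scenario tree. With a Lipschitz penalty, bounded data and a bounded number of technologies, the supremum over fixed horizons of the worst-case growth exponent is $0$ for $d\le2$, $1/3$ for $d=3$, and $1/2$ for $d\ge4$. No polynomial-time bound has a smaller exponent unless P = NP. Without ramp limits, the bounds for $d\le3$ extend to hard constraints with a margin. In particular, capacity-based RUC has a logarithmic gap.

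Several questions remain open. We do not know whether the logarithm for $d=2$ or the factor $T^2$ is necessary. Our lower bound for $d=3$ uses three marginal costs, so the particular family of start-up, no-load and constant marginal costs may have a smaller exponent. The constant $M$ is large under ramp limits, and our bounds weaken as the number of technologies grows. The exchange procedure also remains to be tested as a heuristic within branch-and-cut.

## Appendix A Proofs for the Upper Bounds

### A.1 Proof of Lemma 1

**Proof:** Without ramp limits, a state with positive remaining time has one move. The two states with no remaining time have two moves each, and so does a free initial state. Hence $M=2$.

With ramp limits, take a schedule and fix its commitments. At each online node, also fix an interval between consecutive breakpoints that contains its output. The outputs compatible with these choices form a polytope on which $\phi_0,\dots,\phi_d$ are affine. We can therefore replace the schedule by a convex combination of the vertices of this polytope.

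The polytope is defined by bounds on single outputs and by difference constraints along tree edges. At an online node, each bound equals $\underline x$, $1$, $\bar V^+$, $\bar V^-$ or a breakpoint. At a vertex, every online node is joined by tight difference constraints to a node with a tight bound. Otherwise, its component could be shifted in both directions.

A path in the tree has at most $2T$ edges. Each online output thus equals one of $\beta+4$ numbers plus $aV^++a'V^-$, with integers $|a|,|a'|\le2T$. This gives at most $\lambda$ levels. There are then at most $(T+1)(\lambda+1)$ states, each with at most $\lambda+1$ moves. Swapping parts of schedules creates no new levels, so the bound on the number of forks persists during the rounding. ∎

### A.2 Proof of Proposition 2

**Proof:** Here $R=2\kappa KT\le\gamma Q$. We mix the solution with margin $\gamma$, with weight $R/(\gamma Q)$, into an optimal relaxed solution. The mixture $\mu$ is feasible and costs at most $z_H+\bar cTR/\gamma$. At every node and every bus with a generator, its output is at least $R$ above the committed minimum output and at least $R$ below the committed capacity.

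We apply Theorem 1. In the integer solution, these two limits move by at most $R$, so the bus outputs of $\mu$ still lie between them. We restore these outputs exactly by raising or lowering the online generators at each bus. At most $R$ units of output are moved per node, at a total cost of at most $\bar cRT$.

The resulting solution is feasible, and its cost is at most $z_H+\bar cTR/\gamma+\Gamma+\bar cRT$. ∎

## Appendix B Proofs for the Lower Bounds

### B.1 Proof of Lemma 3

**Proof:** We write $k=k(t)$, $j=j(t)$ and $\eta=(2b)^{-j}$. The first $j$ digits of $\theta_{ik}$ place $c_{ik}$ in an interval $[a,a+\eta/2)$. There are $b^j$ such intervals, and their left endpoints are distinct multiples of $\eta$.

For each interval, take the trapezoid function that equals $1$ on $[a,a+\eta/2]$ and vanishes outside $[a-\eta/4,a+3\eta/4]$. Give it a plus sign if the corresponding $j$-th digit lies in $S$, and a minus sign otherwise. Let $G$ be the sum of these functions.

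The support of $G$ lies in $(2k-1,2k+1)$. Hence $G(c_{ik})=\pm1$ with the required sign, and $G(c_{ik'})=0$ for $k'\ne k$.

The second derivative $G''$ is a signed measure with at most $4b^j$ atoms. Since $G$ has compact support, $G''$ annihilates affine functions, and $\int(\pi-s)^+\,dG''(\pi)=G(s)$ for every $s$. It follows that $\int h_i\,dG''=G(c_{ik})$.

The positive and negative parts of $3\alpha_tG''$ have equal mass, and this mass is at most $3\alpha_t\cdot8b^j/\eta=1$. We complete them to probability distributions $\nu^A$ and $\nu^B$ by adding the same atom at price $1$. Finally, at each atom $\pi$, the condition $c_{ik}<\pi$ is constant on each interval $[a,a+\eta/2)$. For $k'\ne k$, the condition $c_{ik'}<\pi$ does not depend on $i$. ∎

### B.2 Proof of Lemma 4

**Proof:** Let $\Pi_i$ be the expected profit of a schedule of generator $i$ at the prices $\pi_n$, and let $\Pi_i^*$ be its maximum. Because of the minimum down time, $y$ is nonincreasing along the main nodes.

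**(Paths)** Consider a main node $n$ of level $t\ge1$. Running at price $-50$ loses at least $50$ per period, while $0<h_i(\pi)\le45$ for $\pi\in[1,9]$.

On an A-path, a generator with $y_n=1$ can earn $h_i(\pi)$. A generator with $y_n=0$ must stay off at least through period $H+2\ge t+2$, so its best profit is zero.

On a B-path, a generator with $y_n=0$ has shut down by period $t+1$. It can restart in period $t+H+3$ and earn $h_i(\pi)$. A generator with $y_n=1$ can be on in that period only if it never shuts down before it. This is unprofitable, so its best profit is zero.

By Lemma 3, the best expected profit on the paths leaving $n$ is a constant plus $p_n\alpha_t(2\chi_n-1)y_n$, where $\chi_n=\mathbf 1\{\delta_t(i)\in S_t\}$.

**(Main nodes)** Let $\xi_n^i$ be the output above the minimum at a main node. Each unit of it loses at least $1$.

Every digit lies in the next set with probability $1/2$. By the choice of the main prices, the total revenue from minimum output at the main nodes therefore equals $-\sum_np_n\alpha_t\chi_ny_{n^-}$. This sum runs over the main nodes $n$ of levels $t\ge1$. Since $y_n\le y_{n^-}$, we have

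$$(2\chi_n-1)y_n-\chi_ny_{n^-}=-|y_n-\chi_ny_{n^-}|.$$

Adding the contributions shows that both reference schedules maximize profit, and that every schedule satisfies

$$\Pi_i^*-\Pi_i\ge\sum_{n\text{ main, level }t\ge1}p_n\alpha_t|y_n-\chi_ny_{n^-}|+\sum_{n\text{ main}}p_n\xi_n^i. \tag{7}$$

**(Objective)** The value of any integer or relaxed solution equals

$$\Big(\sum_np_n\pi_nD_n-\sum_i\Pi_i^*\Big)+\sum_i(\Pi_i^*-\Pi_i)+\sum_np_n\big(51|D_n-X_n|-\pi_n(D_n-X_n)\big).$$

The last sum is at least $\sum_np_n|D_n-X_n|$, because $|\pi_n|\le50$. The last two sums are thus nonnegative. They vanish for every solution that uses reference schedules and meets the loads. Hence the first term equals $z_H$.

At a main node of level $H$, we have $|D_n-X_n|+\sum_i\xi_n^i\ge|W|$. The probability of a main node is at least $3^{-H}$ times that of its outcome $(S_1,\dots,S_t)$. Together with (7), these facts give (6). ∎

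### B.3 Proof of Lemma 5

**Proof:** Let $Z$ split $\mathcal S$. We let $\zeta(\delta)=1$ for $\delta\in Z$ and $\zeta(\delta)=-1$ otherwise, so that $\sum_{\delta\in S}\zeta(\delta)=0$ for all $S\in\mathcal S$. Define $\sigma_i=\zeta(\delta_1(i))(-1)^{\delta_2(i)}$. Generator $i$ follows its second reference schedule if $\sigma_i=1$, and its first otherwise.

Let $\Delta_n(i)$ be the output of the second schedule at node $n$ minus that of the first. Then $X_n-D_n=\frac12\sum_i\sigma_i\Delta_n(i)$. We distinguish two cases.

1. At the root, at the main nodes of level $1$ and on the paths leaving them, $\Delta_n(i)$ depends only on $\theta_{i1}$. Since $\delta_2$ is a digit of $\theta_{i2}$ and $b$ is even, summing over $\delta_2$ gives zero.

2. At all other nodes, $\Delta_n(i)$ equals $\mathbf 1\{\delta_1(i)\in S_1\}$ times a factor that does not depend on $\delta_1(i)$. This follows from the last assertion of Lemma 3, because $\delta_1$ is the finest digit of $\theta_{i1}$. Summing over $\delta_1$ gives zero.

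All loads are met, and Lemma 4 gives $z=z_H$. ∎

### B.4 Proof of Lemma 6

**Proof:** Fix an integer solution. A *cell* of level $t$ is a maximal set of generators that agree on the untested digits $\delta_{t+1},\dots,\delta_H$. There are $m_t=b^{H-t}$ such cells. For $t\ge1$, each cell $C$ is the union of $b$ cells $C_\delta$ of level $t-1$, indexed by the value of $\delta_t$.

Let $\bar y$ denote the mean commitments of the reference solution. At a main node $n$ of level $t$, we define $w_t(C)=\sum_{i\in C}(y_n^i-\bar y_n^i)$. At level $H$ there is a single cell, and $w_H=W$. Since $\bar y_n^i=\bar y_{n^-}^i\mathbf 1\{\delta_t(i)\in S_t\}$, we have

$$\sum_C\Big|w_t(C)-\sum_{\delta\in S_t}w_{t-1}(C_\delta)\Big|\le N_t. \tag{8}$$

For $t\ge1$, we let $\tau_t=b^{(t-1)/2}$ and

$$\Psi_t=\mathbb E\,\frac1{m_t}\sum_C\min\Big\{1,\frac{|w_t(C)|}{\tau_t}\Big\}.$$

**(First level)** In each cell of level $1$, the generators that are on at the root define a subset of $\mathcal D$. This subset fails to split some member of $\mathcal S$. With probability at least $1/b$, we therefore have $|\sum_{\delta\in S_1}w_0(C_\delta)|\ge1/2$. By (8),

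$$\Psi_1\ge\frac1{2b}-\frac{\mathbb EN_1}{m_1\tau_1}. \tag{9}$$

**(Later levels)** Let $t\ge2$ and condition on $S_1,\dots,S_{t-1}$. By nonanticipativity, the vector $w=(w_{t-1}(C_\delta))_{\delta\in\mathcal D}$ is then fixed. We write

$$\sum_{\delta\in S_t}w_\delta=\tfrac12\sum_{\delta\in\mathcal D}w_\delta+\tfrac12Y,\qquad Y=\sum_{\delta\in\mathcal D}\big(2\cdot\mathbf 1\{\delta\in S_t\}-1\big)w_\delta.$$

The variable $Y$ is symmetric. Four-wise independence gives $\mathbb EY^2=\|w\|_2^2$ and $\mathbb EY^4\le3\|w\|_2^4$. The Paley–Zygmund inequality [12] states that $\mathbb P(U\ge a\,\mathbb EU)\ge(1-a)^2(\mathbb EU)^2/\mathbb EU^2$ for nonzero $U\ge0$ and $0<a<1$. With $U=Y^2$ and $a=1/4$, it gives $\mathbb P(|Y|\ge\|w\|_2/2)\ge3/16$. By symmetry,

$$\mathbb P\Big(\Big|\sum_{\delta\in S_t}w_\delta\Big|\ge\frac{\|w\|_2}4\Big)\ge\frac3{32}.$$

Moreover, the Cauchy–Schwarz inequality gives

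$$\frac{\|w\|_2}{\tau_t}\ge\frac1b\sum_{\delta}\min\Big\{1,\frac{|w_\delta|}{\tau_{t-1}}\Big\},$$

and the right-hand side is at most $1$. Averaging over the cells, and using (8) and $3/128>1/50$, we obtain

$$\Psi_t\ge\frac{\Psi_{t-1}}{50}-\frac{\mathbb EN_t}{m_t\tau_t}. \tag{10}$$

**(Conclusion)** Since $\Psi_H\le\mathbb E|W|/\tau_H$, inequalities (9) and (10) imply

$$\frac{\mathbb E|W|}{\tau_H}+\sum_{t=1}^H\frac{\mathbb EN_t}{m_t\tau_t}\ge\frac1{2b\cdot50^H}.$$

By (6), the value of the integer solution exceeds $z_H$ by at least

$$\frac{\min\{\tau_H,\ \min_t\alpha_tm_t\tau_t\}}{2b\cdot150^H}. \tag{11}$$

With $j=j(t)$, we have $\alpha_tm_t\tau_t=b^{(H-1)/2+(H-t)/2-2j}/(24\cdot2^j)$. Using $H-t\ge d(j-1)$, $d\le4$ and $j\le J$, the exponent of $b$ is at least

$$\frac H2-\frac{d+1}2+J\Big(\frac d2-2\Big)\ge H\Big(1-\frac2d\Big)-\frac52.$$

The exponent $(H-1)/2$ of $\tau_H$ satisfies the same bound. The minimum in (11) is therefore at least $I^{1-2/d}b^{-5/2}/(24\cdot2^J)$, which proves the lemma. ∎
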